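# General Federated Minimax Problems Require Exponential Communication, Even at Constant Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated minimax algorithms are applied to nonconvex-nonconcave problems such as GAN training, but their guarantees rely on extra structure, usually concavity or the Polyak-Łojasiewicz (PŁ) condition. We show that some such structure is unavoidable. Consider smooth losses on a product of two $d$-dimensional unit balls, held by clients whose gradients and Hessians differ from the average by at most $\sigma$. Once $d$ and $\sigma/\varepsilon$ exceed universal constants, finding an $\varepsilon$-stationary point takes $(\sigma/\varepsilon)^{\Theta(d)}$ bits, up to a factor $\log(1/\varepsilon)$. The lower bound holds for two or more clients and for every randomized protocol, with unlimited local computation. The same instances show that the single-machine query complexity is $\varepsilon^{-\Theta(d)}$. Thus exhaustive search is optimal up to the constant in the exponent, and no dimension-free guarantee exists even at a fixed accuracy. The proof uses the maximizing player to make a bounded objective behave like an exponentially long descent.

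## 1 Introduction

Adversarial training, GAN training and AUC maximization are games between a minimizing and a maximizing player. In Federated Learning (FL), the objective of the game is an average of losses stored on different clients, and communication is the scarce resource.

Xie et al. (2023) proposed CDMA for general minimax problems in cross-device FL and tested it on all three tasks. Their analysis gives $\tilde O(\varepsilon^{-3})$ communication rounds under smoothness, bounded client dissimilarity and a PŁ condition on the inner problem. They name constrained problems and lower bounds as open directions. The PŁ condition makes every stationary point of the inner problem a global maximum, which is not known to hold for a typical discriminator. Can any federated algorithm find approximate stationary points efficiently without it?

For minimization, smoothness alone suffices, because a bounded function cannot decrease steeply for long. This fact also obstructs lower bounds for games. Classical hard fixed-point instances push the iterate along an exponentially long curve, and the gradient of a bounded function cannot do that.

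In this paper, we overcome this obstruction and answer the question negatively. Our contributions are as follows.

1. **Communication.** Every protocol needs $(\sigma/\varepsilon)^{\Omega(d)}$ bits, where $d$ is the smaller of the two players' dimensions. No restriction is placed on local steps, messages or rounds. The hard instances satisfy every numbered assumption of Xie et al. except the PŁ condition.

2. **Queries.** On a single machine, every randomized algorithm needs $\varepsilon^{-\Omega(d)}$ queries, even with derivatives of all orders. To our knowledge, earlier exponential bounds under product constraints required the accuracy to shrink with the dimension.

3. **Upper bounds.** Both lower bounds are tight up to the constant in the exponent when the two dimensions are comparable. At a fixed accuracy, only the smaller dimension enters the exponent.

The main tool is a gadget that we call a *ratchet*. It is periodic in a scalar parameter, yet it pushes that parameter in only one direction unless its internal variables solve a hard problem.

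**Notation.** We write $z=(x,y)$ and $Q(z)=\frac12(\|x\|^2-\|y\|^2)$, in any dimensions. Norms are Euclidean or the induced operator norms, and $DE$ is the Jacobian of a map $E$. The letters $c,C$ denote positive universal constants that may change between occurrences. We fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$.

## 2 Related Works

**Single-machine minimax optimization.** Polynomial lower bounds were recently established for nonconvex-PŁ, nonconvex-strongly-concave and nonconvex-concave problems (Pan and Li 2026; Zhang, Wu, and Yang 2026; Wu, Gu, and Yang 2026). For general problems, Daskalakis, Skoulakis, and Zampetakis (2021) proved hardness when the players' constraints are coupled.

The closest works treat product constraints. Bernasconi and Castiglioni (2026) proved PPAD-hardness, and Bernasconi, Castiglioni, Celli, and Hollender (2026) proved that the number of queries must be exponential in $1/\varepsilon$ or in $d$. We borrow three ideas from this line of work: pairing $x-y$ with a hard vector field, penalizing $\|x-y\|^2$ with coefficients of both signs, and arguing that a stationary point solves either an inner or an outer hard problem. Those reductions use many copies of a gadget for each gate of a circuit. Here the penalty coefficient varies periodically along a curve, and four copies suffice in total. This gives constant accuracy and an exponent linear in $d$.

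**Federated optimization.** Guarantees for federated nonconvex minimax problems assume PŁ or concavity-type conditions (Deng and Mahdavi 2021; Sharma et al. 2022; Xie et al. 2023; Shen et al. 2023). The multi-round lower bounds of Arjevani and Shamir (2015) restrict the form of the algorithm. Alistarh and Korhonen (2020) prove unconditional bit lower bounds for global minimization. Our bound is unconditional and concerns only stationarity.

**Fixed points and communication complexity.** Our tube around a curve follows Hirsch, Papadimitriou, and Vavasis (1989). Separating its parts by a code follows Rubinstein (2016). Two-party fixed-point problems were introduced by Roughgarden and Weinstein (2016). Ganor, Karthik, and Pálvölgyi (2021), building on Babichenko and Rubinstein (2017), proved that they need $2^{\Omega(d)}$ bits. These results concern arbitrary vector fields, which need not come from a minimax objective. Our communication argument uses pointer chasing (Nisan and Wigderson 1993), round elimination (Miltersen et al. 1998) and a coupling inequality of Marton (1986).

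## 3 Problem Setting and Construction

Let $X\subset\mathbb R^p$ and $Y\subset\mathbb R^q$ be the closed unit balls, and let $d=\min\{p,q\}\ge1$. There are $n\ge2$ clients, and client $i$ knows a loss $f_i:\mathbb R^p\times\mathbb R^q\to\mathbb R$. The problem is

$$
\min_{x\in X}\max_{y\in Y}\Big\{f(x,y):=\frac1n\sum_{i=1}^n f_i(x,y)\Big\}. \tag{1}
$$

A point $z\in X\times Y$ is **$\varepsilon$-stationary** if

$$
\operatorname{gap}(z):=\max\Big\{\max_{x'\in X}\langle\nabla_xf(z),x-x'\rangle,\ \max_{y'\in Y}\langle\nabla_yf(z),y'-y\rangle\Big\}\le\varepsilon. \tag{2}
$$

By Brouwer's theorem, a point with zero gap exists whenever $\nabla f$ is continuous.

In a **protocol**, clients write bits on a public board. The board and shared random coins determine who writes next. The bit written is an arbitrary function of the writer's loss, the board and the coins. The server computes the output from the board and the coins. The cost is the maximum number of bits written. This model covers client sampling, compression and any amount of local training, and it does not charge for server broadcasts.

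The hard instance depends on an integer $k\ge100$ and a number $r\in(0,r_0]$, where $r_0$ is a sufficiently small universal constant. Set

$$
\delta=r^4,\qquad V=\lfloor r^{-k/10}\rfloor,\qquad N=\lfloor V^{1/11}\rfloor,\qquad t_*=10N+12 .
$$

We call a smooth map **tame** if it and its first two derivatives are bounded by $r^{-C}$. In particular, the bound does not depend on $k$. The construction has three stages.

**(i) A long curve.** Lemma 1 provides vectors $a_{u,l}$ in the unit ball of $\mathbb R^k$, for $0\le u\le V$ and $0\le l\le9$, such that

$$
\Big\|\sum c_{u,l}\,a_{u,l}\Big\|\ge r\max|c_{u,l}|\quad\text{whenever at most eight coefficients are nonzero.} \tag{3}
$$

Let $g_0=0,g_1,\dots,g_{N+1}$ be a path of distinct vertices in $\{0,\dots,V\}$, and put $b_{10j+l}=a_{g_j,l}$.

Fix a smooth even function $\beta$ supported on $[-2,2]$, with $\beta'>0$ on $(-2,0)$. Put $\beta_i(t)=\beta(t-i)$ for $i\ge1$. Let $\beta_0$ be smooth, equal to $t+2$ for $t\le-2$, equal to $\beta$ for $t\ge-3/2$, and with positive derivative in between. Define

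$$
\gamma(t)=\sum_i\beta_i(t)\,b_i,\qquad -6\le t\le10N+17. \tag{4}
$$

The curve starts as a straight line and passes through the origin at $t=-2$. By Lemma 2, points $v$ in its normal neighborhood of radius $6\delta$ have a nearest parameter $t=t(v)$ and a distance $\rho=\|v-\gamma(t)\|$. The *tube* and its *terminal part* are

$$
\mathcal U=\{\rho\le4\delta,\ -4\le t\le t_*+1\},\qquad \mathcal T=\mathcal U\cap\{t\ge t_*\}.
$$

Fix the following smooth profiles, with universal derivative bounds.

- $\varphi\in[0,1]$ vanishes outside $(-4,t_*+1)$, is nondecreasing on $[-4,-3]$, and equals $1$ on $[-3,t_*]$.
- $\zeta\ge0$ is nonincreasing, is constant near $0$, has $\zeta'\le-1$ on $[1,2]$, and vanishes on $[3,\infty)$.
- $\chi_-\in[0,1]$ equals $1$ on $[0,1]$ and vanishes on $[2,\infty)$.
- $\chi_+\in[0,1]$ equals $1$ on $[2,3]$ and vanishes outside $(1,4)$.

Extending all terms that involve $t$ by zero, define

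$$
h(v)=\tfrac12\|v\|^2-\varphi(t)\zeta(\rho/\delta),\qquad \alpha_\pm(v)=\varphi(t)\chi_\pm(\rho/\delta),
$$

$$
G(v)=\nabla h(v)+r^{-1}(\alpha_+-\alpha_-)\nabla t,\qquad R(v)=v-G(v).
$$

Let $\alpha_0$ be a product of cutoffs in $t$ and $\rho/\delta$ that equals $1$ on $\mathcal U$ and vanishes unless $\rho<5\delta$ and $-5<t<t_*+2$.

Lemma 3 shows that $G$ is small only in $\mathcal T$. However, $G$ is not a gradient field. The next stage imitates its second term.

**(ii) Four ratchets.** Choose $\Lambda=r^{-C}\ge1/r$ that bounds $\|R\|$, $\|DR\|$, $\|\nabla\alpha_\pm\|$, $\|\nabla t\|$ and $\|v\|$ on $\mathcal U$, for every path. Set

$$
\eta=\frac{\delta}{100\Lambda^2},\qquad K=\frac1{r\eta^2},\qquad A=\frac{K\Lambda^4}{\delta}.
$$

Choose tame functions $s,m$ of period $10$, with $|s'|\le C$, as follows.

| $\theta$ | $[0,5]$ | $[5,6]$ | $[6,7]$ | $[7,8]$ | $[8,9]$ | $[9,10]$ |
|---|---|---|---|---|---|---|
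| $s(\theta)$ | $1$ | $1$ | falls to $0$ | $0$ | rises to $1$ | $1$ |
| $m(\theta)$ | $\theta$ | rises to $A$ | $A$ | falls to $-A$ | $-A$ | rises to $0$ |

Use the sign $-$ for $j=1,2$ and the sign $+$ for $j=3,4$, and put

$$
\theta_j=\pm Kt(v)+5j,\qquad S_j(v)=\alpha_\pm(v)\,s(\theta_j),\qquad M_j(v)=\alpha_0(v)\,m(\theta_j).
$$

The minimizing player controls $v,x_1,\dots,x_4\in\mathbb R^k$, and the maximizing player controls $y_1,\dots,y_4\in\mathbb R^k$. Write

$$
\xi_j=\frac{x_j+y_j}{\sqrt2},\qquad \lambda_j=\frac{x_j-y_j}{\sqrt2},\qquad \bar\lambda_j=\psi(\|\lambda_j\|/\eta)\,\lambda_j .
$$

The objective is

$$
F(z)=h(v)+\sum_{j=1}^4\Big[\langle\lambda_j,\xi_j\rangle-S_j(v)\langle\bar\lambda_j,R(\xi_j)\rangle+M_j(v)\,\psi(\|\lambda_j\|)\|\lambda_j\|^2\Big]. \tag{5}
$$

Since $\langle\lambda_j,\xi_j\rangle=\frac12(\|x_j\|^2-\|y_j\|^2)$, the difference $F-Q$ is tame.

The idea is that ratchet $j$ adds about $m'(\theta_j)\|\lambda_j\|^2\nabla\theta_j$ to $\nabla_vF$. On $[0,5]$, stationarity keeps $\lambda_j$ away from zero unless $G(\xi_j)\approx0$. On $[7,8]$, where $m$ falls back, stationarity forces $\lambda_j\approx0$, so the return exerts almost no force. Switching $s$ also exerts little force, because $|m|=A$ keeps $\lambda_j$ small.

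**(iii) Distribution among clients.** One group of clients receives the odd edges of the path and another receives the even edges. Each edge is hidden in a long list of decoys. An edge affects the average objective only if the other group holds an edge ending where it starts. Appendix A.3 implements this test with auxiliary variables.

## 4 Complexity Analysis

This section states the results, and Appendix A contains their proofs. We normalize the smoothness constant to one.

**Assumption 1 (Smoothness).** Each $\nabla f_i$ is $1$-Lipschitz, and $\|\nabla f_i\|\le1$ on $X\times Y$.

**Assumption 2 (Client similarity).** For some $\sigma\in(0,2]$, each map $\nabla f_i-\nabla f$ is bounded by $\sigma$ and is $\sigma$-Lipschitz on $X\times Y$.

For $\sigma=2$, Assumption 2 follows from Assumption 1. Let $\mathrm{Bits}(\varepsilon)$ be the least cost of a protocol that, on every instance satisfying both assumptions, outputs an $\varepsilon$-stationary point with probability at least $1/2$.

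### 4.1 Analysis of the Hard Objective

Every approximate critical point of $F$ reveals the end of the curve.

**Proposition 1.** *There is $\varepsilon_1=r^{C}$ such that $\|\nabla F(z)\|\le\varepsilon_1$ implies that at least one of $v,\xi_1,\dots,\xi_4$ lies in $\mathcal T$.*

### 4.2 Lower Bounds

**Theorem 1.** *There is a universal $c>0$ such that, for all $n\ge2$, $d\ge4000$ and $0<\varepsilon\le c\sigma$,*

$$
\mathrm{Bits}(\varepsilon)\ge(\sigma/\varepsilon)^{cd}.
$$

In particular, when $p=q=d$, a method that sends polynomially many bits per round needs exponentially many rounds, however many local steps it takes.

**Theorem 2.** *There is a universal $c>0$ such that the following holds for $d\ge4000$ and $0<\varepsilon\le c$. Suppose a randomized algorithm receives the value and all derivatives of $f$ at each queried point, and finds an $\varepsilon$-stationary point with probability at least $1/2$ for every $C^\infty$ function satisfying Assumption 1. Then it makes at least $\varepsilon^{-cd}$ queries in the worst case.*

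**Remark.** The constraints are not the source of the hardness. Each hard loss is a positive multiple of $Q$ plus a bounded smooth function, and the bounds of Assumption 2 hold on the whole space. The same instances are hard for any convex sets $X,Y$ containing the unit balls. They are also hard for the unconstrained task of reaching $\|\nabla f\|\le\varepsilon$.

### 4.3 Upper Bounds

**Theorem 3.** *For all $n,p,q$ and $0<\varepsilon\le1$:*

*(a) $\mathrm{Bits}(\varepsilon)\le(2+\sigma/\varepsilon)^{C(p+q)}\log(2/\varepsilon)$.*

*(b) $\mathrm{Bits}(\varepsilon)\le(p+q)^2\,2^{Cd/\varepsilon^4}$.*

*(c) If $\sigma\le\varepsilon/4$, then $\mathrm{Bits}(\varepsilon)\le C(p+q)\log(2/\varepsilon)$.*

For $p=q=d$, part (a) matches Theorem 1 up to the logarithm and the constant in the exponent. Querying every point of an $\varepsilon/3$-net matches Theorem 2 in the same sense. Part (b) shows that the smaller dimension is the correct parameter at a fixed accuracy. Part (c) exhibits a threshold: changing $\sigma/\varepsilon$ by a constant factor takes the cost from linear to exponential in the dimension.

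Table 1 compares the lower bounds.

| Work | Problem | Resource | Lower bound |
|---|---|---|---|
| Daskalakis et al. (2021) | minimax, coupled constraints | queries | exponential in $1/\varepsilon$ or $d$ |
| Bernasconi et al. (2026) | minimax, product constraints | queries | exponential in $1/\varepsilon$ or $d$ |
| Ganor et al. (2021) | general fixed points | bits | $2^{\Omega(d)}$ |
| **Theorem 2** | minimax, product constraints | queries | $\varepsilon^{-\Omega(d)}$ for all $\varepsilon\le c$ |
| **Theorem 1** | minimax, product constraints | bits | $(\sigma/\varepsilon)^{\Omega(d)}$ for all $\varepsilon\le c\sigma$ |

*Table 1: Lower bounds without convexity or PŁ assumptions.*

## 5 Conclusion and Future Work

Smoothness and client similarity do not make general federated minimax problems tractable. Unless the clients agree to within a constant multiple of the target accuracy, the worst-case communication is that of exhaustive search, up to the constant in the exponent.

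These are worst-case results. The constants are not optimized, and the hard losses have exponentially long descriptions. Open questions include the sharp constant in the exponent and the dependence on $\varepsilon$ when one dimension is fixed and the other is large.

## Appendix A: Deferred Analysis

### A.1 Two Geometric Lemmas

**Lemma 1.** *Vectors satisfying (3) exist.*

*Proof.* Draw them independently and uniformly from the unit ball. The points of this ball within distance $r$ of a fixed subspace of dimension at most seven are covered by $(3/r)^7$ balls of radius $2r$. Hence the probability that some vector is within $r$ of the span of seven others is at most

$$
(20V)^8(3/r)^7(2r)^k\le C\,2^k r^{k/5-7}<1 .
$$

Otherwise (3) holds, as one sees by isolating the largest coefficient. ∎

**Lemma 2.** *The curve (4) has the following properties.*

*(a) $\|\gamma(t)-\gamma(t')\|\ge cr\min\{|t-t'|,1\}$.*

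*(b) $\|\gamma(t)+a\gamma'(t)\|\ge cr$ for $t\ge-3/2$ and $a\ge0$.*

*(c) The points $v=\gamma(t)+\nu$, with $t$ interior, $\nu\perp\gamma'(t)$ and $\|\nu\|<6\delta$, form an open set on which this representation is unique. The functions $t$ and $\rho^2=\|\nu\|^2$ are smooth, with derivatives of orders one to three bounded by $r^{-C}$. Moreover, $\nabla t$ is a positive multiple of $\gamma'(t)$, $\|\nabla t\|\ge c$, and $\nabla\rho=\nu/\rho$ when $\rho>0$.*

*Proof.* At each $t$, at most four coefficients $\beta_i$ or their derivatives are nonzero. So each fixed derivative of $\gamma$ is bounded by a universal constant.

Let $i=\max\{0,\lfloor t+3/2\rfloor\}$. The function $\beta_i$ is nondecreasing on $(-\infty,t]$ and has derivative at least $c$ on $[t-1/4,t]$. If $t\ge-3/2$, then also $\beta_i(t)\ge c$. Applying (3) to the coefficient of $b_i$ gives (a) for $t'<t$, and gives (b).

By (a), $\|\gamma'\|\ge cr$. Also by (a), the parameters with $\|v-\gamma(t)\|<6\delta$ lie in an interval of length $Cr^3$, on which $\|v-\gamma\|\le Cr^3$. On this interval, the second derivative of $\frac12\|v-\gamma(t)\|^2$ is

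$$
\Delta=\|\gamma'\|^2-\langle v-\gamma,\gamma''\rangle\in\big[\tfrac12\|\gamma'\|^2,\ 2\|\gamma'\|^2\big].
$$

There is therefore at most one critical parameter. The implicit function theorem gives openness, smoothness, $\nabla t=\gamma'/\Delta$ and $\nabla\rho^2=2\nu$. Thus $\|\nabla t\|\ge1/(2\|\gamma'\|)\ge c$. Differentiating these formulas and using $\Delta\ge cr^2$ gives the derivative bounds. ∎

All radial profiles are constant near zero, and all supports lie inside the open set of part (c). Hence $h-\frac12\|\cdot\|^2$, $\alpha_\pm$, $\alpha_0$, $R$, $S_j$ and $M_j$ are tame on $\mathbb R^k$.

### A.2 Proofs of the Results in Section 4.1

The ratchets control the sign and a lower bound of their force, but not its exact size. The next lemma shows that this suffices.

**Lemma 3.** *Let $v\notin\mathcal T$ and $e_+,e_-\ge0$. For each sign, suppose that $e_\pm=0$ if $\alpha_\pm(v)=0$, and that $e_\pm\ge1/r$ if $\alpha_\pm(v)=1$. Then*

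$$
\|\nabla h(v)+(e_+-e_-)\nabla t(v)\|\ge\delta,
$$

*where the second term is zero outside $\mathcal U$. In particular, $\|G(v)\|\ge\delta$.*

*Proof.* Denote the vector by $\Gamma$. If $v\notin\mathcal U$, then $\Gamma=v$. Since $\gamma(-2)=0$, Lemma 2(a) shows that $\mathcal U$ contains the ball of radius $\delta$ about the origin. So $\|\Gamma\|\ge\delta$.

Now let $v\in\mathcal U\setminus\mathcal T$. Then $\|v\|\le C$, $\varphi'(t)\ge0$, and

$$
\Gamma=v+(e_+-e_--\varphi'\zeta)\nabla t-\delta^{-1}\varphi\,\zeta'\,\nabla\rho .
$$

We call its component along $\gamma'$ tangential and its component along $\nabla\rho$ normal. These two directions are orthogonal.

1. Suppose $\rho\le\delta$, so that $e_+=0$. If $t\ge-3$, then $e_-\ge1/r$, and the tangential component is at most $C-c/r\le-1$. If $t\le-3$, it is at most $(t+2)\|b_0\|\le-r$.

2. Suppose $\rho\ge\delta$ and $t\le-3/2$. Here the curve lies on a line through the origin, so $\langle v,\nabla\rho\rangle=\rho$. Since $\zeta'\le0$, the normal component is at least $\delta$.

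In the remaining cases $t\ge-3/2$, so $\varphi=1$ and $\varphi'=0$.

3. If $\delta\le\rho\le2\delta$, the normal component is at least $1/\delta-C\ge1$.

4. If $2\delta\le\rho\le3\delta$, then $e_-=0$ and $e_+\ge1/r$. The tangential component is at least $c/r-C\ge1$.

5. If $3\delta\le\rho\le4\delta$, then $\Gamma=v+a\gamma'(t)$ for some $a\ge0$. Lemma 2(b) gives $\|\Gamma\|\ge cr-4\delta\ge\delta$.

The claim about $G$ is the case $e_\pm=\alpha_\pm(v)/r$. ∎

*Proof of Proposition 1.* Suppose that $\|\nabla F\|\le\varepsilon_1<\delta/2$ and that none of the five points lies in $\mathcal T$. Consider one ratchet, drop its index, and write $\alpha$ for its cutoff $\alpha_\pm$. We have

$$
\nabla_\xi F=\lambda-S\,DR(\xi)^{\top}\bar\lambda . \tag{6}
$$

Since $\|\bar\lambda\|\le2\eta$, this gives $\|\lambda\|\le2\eta\Lambda+\varepsilon_1<1$. So $\psi(\|\lambda\|)=1$ locally, and

$$
\nabla_\lambda F=\xi-S\,(D\bar\lambda)^{\top}R(\xi)+2M\lambda,\qquad\|D\bar\lambda\|\le C. \tag{7}
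$$

The ratchet's contribution to $\nabla_vF$ is

$$
Z=\|\lambda\|^2\nabla M-\langle\bar\lambda,R(\xi)\rangle\nabla S .
$$

We claim that $Z$ is within $\delta/25$ of $\pm e\nabla t$ for some $e\ge0$, where $\pm$ is the sign of the ratchet.

*Case $S(v)=0$.* Equation (6) gives $\|\lambda\|\le\varepsilon_1$. By tameness, $\|Z\|\le r^{-C}\varepsilon_1$. This is at most $\delta/25$ once $\varepsilon_1$ is a sufficiently high power of $r$. Take $e=0$.

*Case $S(v)>0$.* Now $\alpha_0=1$ near $v$. Also $s(\theta)>0$, which implies $m'(\theta)\ge0$. Thus

$$
Z=\pm Km'(\theta)\|\lambda\|^2\nabla t-s(\theta)\langle\bar\lambda,R(\xi)\rangle\nabla\alpha\mp K\alpha\,s'(\theta)\langle\bar\lambda,R(\xi)\rangle\nabla t .
$$

Take $e=Km'(\theta)\|\lambda\|^2$. The second term has norm at most $2\eta\Lambda^2=\delta/50$. The third term vanishes unless $s'(\theta)\ne0$ and $R(\xi)\ne0$. In that event $|M|=A$ and $\|\xi\|\le\Lambda$, so (7) gives $\|\lambda\|\le C\Lambda/A$. The third term then has norm at most

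$$
CK\Lambda^3/A=C\delta/\Lambda\le\delta/50 .
$$

This proves the claim.

Next suppose that $\alpha(v)=1$ and $\theta\in[0,5]$ modulo $10$. Then $S=1$, $|M|\le5$ and $m'(\theta)=1$. If $\|\lambda\|<\eta$, equation (7) becomes

$$
\nabla_\lambda F=G(\xi)+2M\lambda .
$$

By Lemma 3 and $\xi\notin\mathcal T$, this vector has norm at least $\delta-10\eta>\varepsilon_1$, which is impossible. Hence $\|\lambda\|\ge\eta$ and $e\ge K\eta^2=1/r$.

Let $e_-$ be the sum of the coefficients $e$ for ratchets 1 and 2, and let $e_+$ be the sum for ratchets 3 and 4. If $\alpha_\pm(v)=0$, then $e_\pm=0$. The phases within each pair differ by $5$, so one of them lies in $[0,5]$ modulo $10$. Thus $\alpha_\pm(v)=1$ implies $e_\pm\ge1/r$. Lemma 3 now yields

$$
\|\nabla_vF\|\ge\delta-4\delta/25>\varepsilon_1,
$$

a contradiction. ∎

### A.3 Proofs of the Results in Section 4.2

We first show that the end of a hidden path is hard to find.

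In the **path game** of length $N$, the vertices $g_1,\dots,g_{N+1}$ are independent and uniform in $[V]=\{1,\dots,V\}$, and $g_1$ is public. For $1\le j\le N$, list $j$ has $J$ entries in $[V]^2$, each consisting of a *tail* and a *head*. The *planted* entry $(g_j,g_{j+1})$ occupies an independent uniform position. All other entries are independent and uniform.

Player 1 holds the odd lists and player 2 holds the even lists. They alternately send single bits, starting with player 2. A set of at most five vertices is then computed from the public information. The players win if it contains $g_{N+1}$.

**Lemma 4.** *With $B\le N-1$ bits, the winning probability is at most $5/V+B\sqrt{N/J}$.*

*Proof.* We use the following inequality of Marton (1986). If $\mu$ is a product distribution on $\Omega^a$, with $\Omega$ finite, and $\mu'$ is any distribution on $\Omega^a$, then some coupling of the two has expected Hamming distance at most $\sqrt{a\,\mathrm{KL}(\mu'\|\mu)/2}$.

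Let $\pi(N,B)$ be the optimal winning probability. By averaging, coins do not increase it. Clearly $\pi(N,0)\le5/V$ for $N\ge1$. It suffices to prove, for $N\ge2$ and $B\ge1$, that

$$
\pi(N,B)\le\pi(N-1,B-1)+\sqrt{N/J}. \tag{8}
$$

Fix an optimal deterministic strategy and a best value of $g_1$. Let $U$ be the input of player 2, and let $I$ be its planted positions. The planted entries $(g_2,g_3),(g_4,g_5),\dots$ involve disjoint variables. Therefore $U$ consists of at most $NJ$ independent uniform entries and is independent of $I$. The odd lists and the target $g_{N+1}$ can be generated from $U_I$ and fresh randomness.

Let $b(U)$ be the first bit. Draw an independent public bit $b'$ with the same distribution. Using Marton's coupling, player 2 privately replaces $U$ by an input $U'$ whose law given $b'$ is that of $U$ conditioned on $b(U)=b'$. The relevant divergence has mean at most $\ln2$ over $b'$. So $U$ and $U'$ differ in at most $\sqrt{NJ}$ entries in expectation. Since $I$ is independent of $(U,U')$,

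$$
\Pr(U'_I\ne U_I)\le\sqrt{NJ}/J=\sqrt{N/J}.
$$

Run the strategy with $U'$ in place of $U$. Its first bit is $b'$ and need not be sent. The input $U'$ is uniform and independent of $I$. If the odd lists and the target were generated from $U'_I$, the experiment would therefore have exactly its original distribution. Generating them from $U_I$ changes the winning probability by at most $\sqrt{N/J}$.

Finally, regard lists $2,\dots,N$ as a game of length $N-1$ with $g_2$ public. Player 1 can generate list 1 alone. Player 1 also speaks next and does not hold the first list of the shorter game, as its rules require. This proves (8). ∎

The next lemma replaces a composition by a sum, using extra variables for the minimizing player.

**Lemma 5.** *Let $F(z)=Q(z)+H(z,E(z))$, where $E=(E_1,E_2)$. Suppose that $H$, $E$ and their first two derivatives are bounded by $L\ge1$. For $P\ge L$ and $w=(w_1,w_2)$, define*

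$$
\Pi(w_i,e)=\psi\Big(\frac{r\|w_i\|}{PL}\Big)\Big(\frac{P^2}{2}\|e\|^2-P\langle w_i,e\rangle\Big),
$$

$$
F^+(z,w)=Q(z)+\tfrac12\|w\|^2+H(z,w/P)+\sum_{i=1}^2\Pi(w_i,E_i(z)).
$$

*If $\|\nabla F^+(z,w)\|\le P^{-2}$, then $\|\nabla F(z)\|\le6L^2/P$.*

*Proof.* The gradient of $\Pi(w_i,E_i(z))$ in $w_i$ has norm at most $CPL$. The hypothesis thus gives $\|w_i\|\le CPL<PL/r$. So both cutoffs equal one near $(z,w)$, and there

$$
F^+=Q(z)+H(z,w/P)+\tfrac12\|w-PE(z)\|^2 .
$$

Differentiating in $w$ gives $\|w-PE(z)\|\le P^{-2}+L/P\le2$. Moreover,

$$
\nabla_zF^++P\,DE^{\top}\nabla_wF^+=\nabla Q+\nabla_1H(z,w/P)+DE^{\top}\nabla_2H(z,w/P).
$$

Replacing $w/P$ by $E(z)$ turns the right side into $\nabla F(z)$ and changes it by at most $2L(1+L)/P$. The left side has norm at most $(1+PL)/P^2$. These two bounds sum to at most $6L^2/P$. ∎

*Proof of Theorem 1.* Let $k=\lfloor d/40\rfloor$ and $J=N^4$, and draw an instance of the path game. Call it *good* if all independently drawn vertices are distinct. There are at most $2NJ$ of them, so the instance is good with probability at least $1-4N^{10}/V\ge1-4/N$. Steps 1–3 concern good instances.

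**Step 1: Cutting the objective into pieces.** Collect all path-dependent functions in the tame map

$$
\Theta=\big(h-\tfrac12\|\cdot\|^2,\ R,\ S_1,\dots,S_4,\ M_1,\dots,M_4\big):\mathbb R^k\to\mathbb R^{k+9}.
$$

By (5), $F-Q$ is a fixed function of $z$ and of the values of $\Theta$ at $v,\xi_1,\dots,\xi_4$. We make this fixed function tame by cutting it off outside a ball containing all possible values of $\Theta$ at five points.

Choose cutoffs $\omega_0,\dots,\omega_N$ with universal derivative bounds that sum to one on $(-\infty,10N+14]$. We require that $\omega_0$ vanish on $[15,\infty)$ and that $\omega_j$ be supported in $[10j+4,10j+15]$ for $j\ge1$. Then $\Theta=\sum_j\omega_j(t)\Theta$. The piece $\omega_0(t)\Theta$ depends only on $g_0$ and $g_1$, so it is public.

An entry $(u,u')$ of list $j$ defines an arc over $[10j+2,10j+17]$, by setting $g_j=u$ and $g_{j+1}=u'$ in (4). No other vertex affects this arc, and Lemma 2 applies to it. Using its coordinates $t,\rho$ in all formulas, define

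$$
E_{j,u,u'}=\big(\omega_j(t)\Theta,\ \bar\omega_j(t,\rho)\,a_{u,0}\big):\mathbb R^k\to\mathbb R^{2k+9}.
$$

Here $\bar\omega_j$ is a product of cutoffs. It equals $1$ when $t\in[10j+4,10j+15]$ and $\rho\le5\delta$, and is supported where $t\in[10j+3,10j+16]$ and $\rho\le5.5\delta$.

Let $E_i$ be the sum of these maps over all entries held by player $i$. Distinct entries of one player have disjoint vertices, so by (3) their arcs are at least $cr$ apart. The summands therefore have disjoint supports, and $E_i$ is tame.

Let $\mathcal H_i$ be the set of heads held by player $i$, with $g_1$ added to $\mathcal H_2$. Let $L=r^{-C}$ bound all pieces, and define

$$
W_i(\vartheta,\kappa)=\vartheta\,\psi(\|\vartheta\|/L)\sum_{u\in\mathcal H_i}\psi\big(8\|\kappa-a_{u,0}\|/r\big).
$$

The bumps have disjoint supports by (3), so $W_i$ is tame. An entry's tail belongs to the other player's set $\mathcal H_i$ exactly when the entry is planted. Consequently,

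$$
\Theta=\omega_0(t)\Theta+W_2\circ E_1+W_1\circ E_2, \tag{9}
$$

and player $i$ knows $E_i$ and $W_i$.

**Step 2: Turning the compositions into a sum.** Apply Lemma 5 with inner maps $W_2\circ E_1$ and $W_1\circ E_2$, each evaluated at the five points. By (9), the outer function is public. The result consists of public terms and two penalties, one involving $W_2\circ E_1$ and the other involving $W_1\circ E_2$.

Apply Lemma 5 again, now with inner maps $E_1$ and $E_2$ evaluated at the five points. After this, each nonpublic term involves only one of $W_1,W_2,E_1,E_2$.

In both applications, take $P$ to be a sufficiently high fixed power of $1/r$. We obtain

$$
\widetilde F=Q+\ell_0+\ell_1+\ell_2,
$$

where $Q$ now includes the new variables, all $\ell_i$ are tame, $\ell_0$ is public, and player $i$ knows $\ell_i$. By Proposition 1, $\|\nabla\widetilde F\|\le r^{C}$ implies that one of the five points lies in $\mathcal T$.

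The minimizing player has $5k+10(k+9)+10(2k+9)\le40k\le p$ coordinates. The maximizing player has $4k\le q$. Any remaining coordinates enter only through $Q$.

**Step 3: Scaling.** Split the clients into groups of sizes $n_1=\lfloor n/2\rfloor$ and $n_2=\lceil n/2\rceil$. For a client $a$ in group $i$, put $\tilde\ell_a=\ell_0+(n/n_i)\ell_i$. These functions average to $\ell=\ell_0+\ell_1+\ell_2$, and $n/n_i\le3$.

Choose $L_*=r^{-C}\ge2$ that bounds their first two derivatives and is so large that $1/L_*$ is below the threshold of Step 2. Give client $a$ the loss

$$
f_a(z)=\frac{\sigma}{4L_*}\Big[Q(z)+L_*^{-2}\,\tilde\ell_a(L_*z)\Big].
$$

The second term in the bracket has gradient norm at most $1$ and Hessian norm at most $L_*$. Assumptions 1 and 2 follow.

Let $z$ be $\varepsilon$-stationary. In (2), use the points $x'=-\nabla_x\ell(L_*z)/L_*\in X$ and $y'=\nabla_y\ell(L_*z)/L_*\in Y$. Since $\nabla f(z)=\frac{\sigma}{4L_*}(x-x',\,y'-y)$, both $\|x-x'\|^2$ and $\|y-y'\|^2$ are at most $4L_*\varepsilon/\sigma$. Hence

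$$
\|\nabla\widetilde F(L_*z)\|\le L_*\sqrt{8L_*\varepsilon/\sigma}\le1/L_*,
$$

provided that $\varepsilon/\sigma\le L_*^{-5}/8$. We ensure this by taking $r=(\varepsilon/\sigma)^{1/C}$ with $C$ large. The hypothesis $\varepsilon\le c\sigma$ guarantees $r\le r_0$.

**Step 4: The reduction.** Define the terminal arc of a vertex $u$ as

$$
\Big\{\sum_l\beta(t-l)\,a_{u,l}:\ 2\le t\le3\Big\}.
$$

By (3), distinct terminal arcs are at least $cr>8\delta$ apart. Each point is therefore within $4\delta$ of at most one of them. Every point of $\mathcal T$ is within $4\delta$ of the terminal arc of $g_{N+1}$. Thus an $\varepsilon$-stationary point determines, by a public rule, a set of at most five vertices containing $g_{N+1}$.

The two players can simulate any protocol of cost $B$, each acting for one group. On inputs where the protocol is undefined, they act arbitrarily. Inserting dummy bits makes the simulation alternate and gives it length at most $2B$. It wins with probability at least $\frac12(1-4/N)$.

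If $2B\le N-1$, Lemma 4 bounds this probability by $5/V+N^{-1/2}$, a contradiction for small $r_0$. Therefore

$$
B>(N-1)/2\ge r^{-ck}\ge(\sigma/\varepsilon)^{c'd}
$$

for a universal $c'>0$. ∎

*Proof of Theorem 2.* Use the same instances with $\sigma=1$ and $n=2$. Within each of $E_1,E_2,W_1,W_2$, the summands have disjoint closed supports. Each of these maps is evaluated at five points. So at most ten entries of each player affect $f$ in a neighborhood of a given query.

The players can announce these entries and their list indices with $O(\log V)$ bits. This determines the value and all derivatives of $f$ at the query exactly. An algorithm with $T$ queries therefore gives a strategy for the path game with $O(T\log V)$ bits. As in Step 4, we obtain $T\ge cN/\log V\ge\varepsilon^{-c'd}$. ∎

### A.4 Proofs of the Results in Section 4.3

We use three elementary facts. The gap is $3$-Lipschitz on $X\times Y$. A gradient error of size $e$ changes the gap by at most $2e$. By a covering argument, a vector in $\mathbb R^{p+q}$ of norm at most $a$ can be sent to accuracy $e$ with $O((p+q)\log(2+a/e))$ bits.

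Throughout, $\varepsilon'=c\varepsilon$ for a sufficiently small $c$.

*Proof of Theorem 3(a).* Take an $\varepsilon'/\sigma$-net $\mathcal N$ of $X\times Y$ of size at most $(2+\sigma/\varepsilon)^{C(p+q)}$. Sample $\lceil2|\mathcal N|\sigma^2/\varepsilon'^2\rceil$ clients independently. Each sends its gradients on $\mathcal N$ to accuracy $\varepsilon'$. By Chebyshev's inequality and a union bound, with probability at least $1/2$ all the averages are within $2\varepsilon'$ of $\nabla f$.

Since $\nabla f-\nabla f_1$ is $\sigma$-Lipschitz, client 1 now knows $\nabla f$ to accuracy $3\varepsilon'$ on all of $X\times Y$. It sends the point of a fixed $\varepsilon'$-net with the smallest estimated gap. Some net point has gap at most $3\varepsilon'$, so the chosen point has gap at most $15\varepsilon'\le\varepsilon$. ∎

*Proof of Theorem 3(b).* The argument is a discrete version of the saddle point theorem of critical point theory (Rabinowitz 1986). After exchanging the players and negating $f$ if necessary, assume $q=d$.

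First sample $C(p+q)\varepsilon^{-3}$ clients. Apply Hoeffding's inequality over a net of points and a net of directions. With probability at least $1/2$, the sampled average gradient is within $\varepsilon'$ of $\nabla f$ throughout $X\times Y$. It suffices to find an $O(\varepsilon')$-stationary point of the sampled average, which we again call $f$.

Put $\mu=1/\varepsilon'$, $\tau_0=1/(\mu+1)$ and

$$
\tilde f(x,y)=f(x,y)-\frac\mu2(\|y\|-1)_+^2 .
$$

Let $\Psi_\tau$ be one step of projected gradient *descent* on $\tilde f$ in both variables, over $X\times\mathbb R^q$, with step size $\tau\in[0,\tau_0]$. This map is $2$-Lipschitz.

*A short step gives a solution.* Suppose that $x\in X$, $\|y\|\le3$ and $\|\Psi_{\tau_0}(z)-z\|\le\tau_0\varepsilon'$. Let $x^+$ be the new primal point. The projection inequality gives $\langle\nabla_xf(z),x^+-x'\rangle\le2\varepsilon'$ for all $x'\in X$.

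Also, $\nabla_yf(z)$ is within $\varepsilon'$ of $\mu(y-\operatorname{proj}_Yy)$, which lies in the normal cone of $Y$ at $\operatorname{proj}_Yy$. Since $\|\nabla f(z)\|\le3$, we get $\|y-\operatorname{proj}_Yy\|\le4\varepsilon'$. So $(x^+,\operatorname{proj}_Yy)$ is $O(\varepsilon')$-stationary.

*Some trajectory has a short step.* For $x\in X$ and $\|y\|\ge2$, we have

$$
\|\nabla_yf\|\le\|y\|\le\mu(\|y\|-1).
$$

Hence every $\Psi_\tau$ maps the region $\{\|y\|\ge2\}$ into itself.

Run $T=\lceil C\varepsilon^{-4}\rceil$ steps from $(0,y_0)$, and consider the map $y_0\mapsto y_T$ on the ball of radius $2$. It is the identity for $\tau=0$ and has no zero on the boundary for any $\tau\le\tau_0$. By homotopy invariance of the degree, it has a zero for $\tau=\tau_0$.

This map is $2^T$-Lipschitz, so some point of a $2^{-T}$-net of the ball has $\|y_T\|\le1$. Its whole trajectory stays in $\{\|y\|<2\}$, where $\tilde f$ varies by $O(\mu)$. The descent inequality gives

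$$
\sum_{i<T}\|z_{i+1}-z_i\|^2\le2\tau_0\big(\tilde f(z_0)-\tilde f(z_T)\big)\le C .
$$

So some step has length at most $\tau_0\varepsilon'/2$.

*The protocol.* The server runs the trajectories from all $2^{O(qT)}$ net points, with gradients sent to accuracy $4^{-T}$. Each computed trajectory is within $2^{-T}$ of the exact one, so the server finds a point satisfying the short-step condition. All iterates have norm $2^{O(T)}$, so each gradient costs $O((p+q)T)$ bits. The total cost is at most $(p+q)^2\,2^{Cq/\varepsilon^4}$. ∎

*Proof of Theorem 3(c).* Client 1 finds a point with zero gap for $f_1$. Its gap for $f$ is at most $2\sigma\le\varepsilon/2$. The client sends the nearest point of a fixed $\varepsilon/6$-net of $X\times Y$, whose gap is at most $\varepsilon$. ∎
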